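# Worst-case iteration complexity of fully complex backpropagation with a constant learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many iterations the fully complex backpropagation algorithm (FCBPA) with a constant learning rate needs to reduce the gradient norm to $\varepsilon$, in the worst case over networks, training sets and initial weights of bounded size. For sine activations the answer is $\exp(\Theta(1/\varepsilon))$, although $O(\varepsilon^{-4})$ iterations suffice when the data and weights are real. The lower bound holds for every learning rate and uses three hidden nodes and nine samples. We also treat an arbitrary nonconstant entire hidden activation with, for example, a linear or sine output node. Here we require the learning rate to keep the error from exceeding its initial value until the algorithm stops. Under this requirement, the complexity is polynomial in $1/\varepsilon$ if and only if the hidden activation is a polynomial.

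**Keywords** Complex-valued neural networks · Fully complex backpropagation algorithm · Iteration complexity · Lower bound · Entire functions

## Introduction

Fully complex-valued neural networks use analytic activation functions (Kim and Adali 2003; Hirose 2012). Their basic training method is the fully complex backpropagation algorithm (FCBPA) (Li and Adali 2008). By Liouville's theorem, a nonconstant entire activation is unbounded in the plane, even if it is bounded on the real line.

Zhang et al. (2014) identified this fact as a main obstacle to a convergence theory. Assuming that the weight sequence is bounded, they proved that the error decreases and the gradient tends to zero when the learning rate is small in terms of the weight bound. They illustrated the theorem on a network with sine activations in both layers. Xu et al. (2015) removed a symmetry condition on the activations, and Xu et al. (2017) gave further convergence theorems for Wirtinger gradient methods. This leaves a quantitative question. Is Liouville's theorem only an obstacle to the proofs, or does it make the algorithm slow?

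The closest lower bound that we know for complex networks is polynomial. It concerns a single neuron with a nonanalytic activation (Wu et al. 2023). More is known for general objectives whose gradient is only locally Lipschitz. Zhang and Hong (2020) bounded the cost of a safeguarded gradient method by $O(\varepsilon^{-2})$ times the Lipschitz constant on a ball of radius $O(1/\varepsilon)$. Patel and Berahas (2022) constructed objectives on which gradient descent diverges. Zhang et al. (2020) and Li et al. (2023) proved lower bounds for constant learning rates, the latter exponential in a smoothness parameter times the initial optimality gap. These negative results use objectives designed for the purpose. In our setting the activations are prescribed, and only a bounded amount of bounded data can be chosen.

Our contributions are as follows.

- For sine activations, the worst-case number of iterations with the best constant learning rate is $\exp(\Theta(1/\varepsilon))$. Thus the best uniform guarantee for the smallest gradient norm in $n$ iterations is of order $1/\log n$. For real data and weights, $O(n^{-1/4})$ can be guaranteed.
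- For every nonconstant entire hidden activation, under a mild condition on the output activation, we give an upper bound in terms of the maximum modulus. The weight sequence is not assumed to be bounded.
- Suppose in addition that the output activation is odd with slope one at the origin, and that the error may not exceed its initial value. Then no transcendental hidden activation admits a polynomial bound. Under a growth condition of order $\rho$, the complexity is $\exp(\Theta(\varepsilon^{-\rho}))$.

The next section defines the algorithm and its complexity. The theorems are stated in "Main results". The general bounds are established in "Proofs", and the sine case is completed in "Example: the sine network". "Conclusion" records the limits of the results.

## Network structure and iteration complexity of FCBPA

Take a network with $p$ inputs, $q$ hidden nodes and one output. The hidden activation is $f$ and the output activation is $g$. The weight vector $\mathbf w=(\mathbf w_0,\mathbf w_1,\dots,\mathbf w_q)$ consists of the output weights $\mathbf w_0=(w_{01},\dots,w_{0q})\in\mathbb C^q$ and the hidden weights $\mathbf w_l\in\mathbb C^p$. For samples $(\mathbf z^k,d_k)\in\mathbb C^p\times\mathbb C$, $k=1,\dots,K$, put

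$$u_k(\mathbf w)=\sum_{l=1}^q w_{0l}f(\mathbf w_l\cdot\mathbf z^k),\qquad E(\mathbf w)=\sum_{k=1}^K|g(u_k)-d_k|^2. \tag{1}$$

The dot product is bilinear, and norms are Euclidean. Let $u_k'$ be the vector of complex partial derivatives of $u_k$. We write $\nabla E$ for the Wirtinger gradient $\nabla_{\overline{\mathbf w}}E$, which is half the real gradient. Then

$$\nabla E=\sum_{k=1}^K G_k\,\overline{u_k'},\qquad G_k=(g(u_k)-d_k)\,\overline{g'(u_k)}. \tag{2}$$

FCBPA with learning rate $\eta>0$ is the iteration

$$\mathbf w^{n+1}=T(\mathbf w^n),\qquad T(\mathbf w)=\mathbf w-\eta\nabla E(\mathbf w). \tag{3}$$

Its stopping time, possibly infinite, is

$$n_\varepsilon=\inf\{n\ge0:\|\nabla E(\mathbf w^n)\|\le\varepsilon\}. \tag{4}$$

A *problem of size $B$* is a network, a training set and an initial vector for which $p$, $q$, $K$, all $\|\mathbf z^k\|$, all $|d_k|$, and $\|\mathbf w^0\|$ are at most $B$. The iteration complexity is

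$$N_B(\varepsilon)=\inf_{\eta>0}\ \sup\{n_\varepsilon:\text{problems of size }B\}. \tag{5}$$

Thus $\eta$ may depend on $f,g,B,\varepsilon$, but it is chosen before the problem.

We call $\eta$ *safe* if, on every problem of size $B$, we have $E(\mathbf w^n)\le E(\mathbf w^0)$ for all $n\le n_\varepsilon$. This asks less of each run than monotonicity. Let $N_B^{\rm s}(\varepsilon)$ denote (5) with the infimum restricted to safe rates. Finally, let $M(r)=\max_{|z|\le r}|f(z)|$.

## Main results

We use three assumptions.

(A1) $f$ and $g$ are nonconstant entire functions, and $g'$ is bounded on every set on which $g$ is bounded.

(A2) $f$ is not a polynomial, $g$ is odd, and $g'(0)=1$.

(A3) There are $\rho,c_1,c_2>0$ and an open sector $\Sigma$ with vertex $0$ such that $\log M(r)\le c_2r^\rho$ for large $r$, and $\log|f(z)|\ge c_1|z|^\rho$ for $z\in\Sigma$ of large modulus.

**Remark 1** The conditions on $g$ hold for $z$, $\sin z$ and $\sinh z$. Assumption (A3) holds with $\rho=1$ for $\sin$, $\cos$, $\sinh$ and $\exp$. It holds with $\rho=2$ for $e^{-z^2}$ and $\operatorname{erf}$.

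**Theorem 1** *Let (A1) hold and let $B\ge1$. There is $C=C(f,g,B)$ such that, for $0<\varepsilon\le1$, the following statements hold.*

*(a) We have*
$$N_B(\varepsilon)\le N_B^{\rm s}(\varepsilon)\le C\varepsilon^{-2}M(C/\varepsilon)^2. \tag{6}$$

*(b) Suppose that $f,g$ are real on $\mathbb R$ and that $f,f',f''$ are bounded there. Then a single learning rate gives*
$$n_\varepsilon\le C\varepsilon^{-4} \tag{7}$$
*on all problems of size $B$ with real data and real initial weights.*

*If (A2) also holds, there is $B_0=B_0(f,g)$ such that the following statements hold for $B\ge B_0$.*

*(c) The complexity with safe rates is not polynomially bounded:*
$$\limsup_{\varepsilon\to0}\frac{\log N_B^{\rm s}(\varepsilon)}{\log(1/\varepsilon)}=\infty. \tag{8}$$

*(d) Under the further assumption (A3), there are $c,C'>0$ such that, for all small $\varepsilon$,*
$$\exp(c\varepsilon^{-\rho})\le N_B^{\rm s}(\varepsilon)\le\exp(C'\varepsilon^{-\rho}). \tag{9}$$

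For $g$ as in (A1) and (A2) and large $B$, parts (a) and (c) show that $N_B^{\rm s}$ is polynomially bounded exactly when $f$ is a polynomial. For the activations simulated by Zhang et al. (2014), the restriction to safe rates can be removed.

**Theorem 2** *Let $f=g=\sin$. There are absolute constants $B_0,c>0$ with the following property. For every small $\varepsilon>0$, the network with $p=4$ and $q=3$ has a training set of nine samples, with norms at most $B_0$, that it can fit exactly and for which the following statements hold.*

*(a) If $\eta<e^{-c/\varepsilon}$, some $\mathbf w^0$ with $\|\mathbf w^0\|\le B_0$ gives a bounded weight sequence with $n_\varepsilon>e^{c/\varepsilon}$.*

*(b) If $\eta\ge e^{-c/\varepsilon}$, some $\mathbf w^0$ with $\|\mathbf w^0\|\le B_0$ gives $n_\varepsilon=\infty$ and $E(\mathbf w^n)\to\infty$.*

*Consequently, for each fixed $B\ge B_0$,*
$$N_B(\varepsilon)=\exp(\Theta(1/\varepsilon)). \tag{10}$$

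## Proofs

The upper bounds use the fact that a descent method travels a distance $O(1/\varepsilon)$ before it stops, as in Zhang and Hong (2020).

**Proof of (6) and (7)** First, $g''$ is bounded wherever $g$ is bounded. Indeed, suppose $|g'|\le D$ on $\{|g|\le H+1\}$. Then $|g|\le H+1$ on the disc of radius $1/D$ about any point of $\{|g|\le H\}$, and Cauchy's estimate applies.

Let $\Delta$ bound $E(\mathbf w^0)$ over all problems of size $B$, and put $r=B+1+\Delta/\varepsilon$. On $|z|\le Br$, Cauchy's estimate bounds $|f|$, $r|f'|$ and $r|f''|$ by $2M(2Br)$. Hence the first two derivatives of each $u_k$ are $O(M(2Br))$ on $\|\mathbf w\|\le r$. On the set
$$\mathcal Z=\{\mathbf w:\|\mathbf w\|\le r,\ E(\mathbf w)\le\Delta+1\},$$
both $\nabla E$ and its real derivative therefore have norm at most $L=CM(2Br)^2$. Take $\eta=1/L$.

Suppose that $n<n_\varepsilon$, $E(\mathbf w^n)\le\Delta$ and $\|\mathbf w^n\|\le r-1$. The segment from $\mathbf w^n$ to $\mathbf w^{n+1}$ has length at most $1$. As long as it stays in $\mathcal Z$, Taylor's formula gives
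$$E(\mathbf w^n-t\nabla E(\mathbf w^n))\le E(\mathbf w^n)-(2t-Lt^2)\|\nabla E(\mathbf w^n)\|^2\le\Delta\qquad(0\le t\le\eta).$$
So the segment cannot leave $\mathcal Z$, and
$$E(\mathbf w^n)-E(\mathbf w^{n+1})\ge\eta\|\nabla E(\mathbf w^n)\|^2\ge\varepsilon\|\mathbf w^{n+1}-\mathbf w^n\|\ge\eta\varepsilon^2.$$
Summation shows that the distance travelled is at most $\Delta/\varepsilon$, which closes the induction. It also gives $n_\varepsilon\le\Delta L\varepsilon^{-2}$. This proves (6).

In case (b), all these segments are real. The first two derivatives of $u_k$ are $O(r)$ there, so we may take $L=Cr^2$. This proves (7). □

For the lower bounds we show that large rates are unstable and small rates are slow, following the general scheme of Zhang et al. (2020). The task is to produce the instability from bounded data and bounded initial weights.

Eight samples will slowly pull a weight shared by two hidden nodes to a place where $f$ is very large. On a ninth sample, the contributions of the two nodes cancel exactly. This cancellation eventually becomes unstable unless $\eta$ is very small. Perturbations may first be strongly damped, as in delayed loss of stability (Neishtadt 1987). Lemma 3 limits this damping, and Lemma 4 gives a larger subsequent expansion.

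Assume (A1) and (A2) from now on. For $\theta\in\mathbb C^3$ and $\beta\in\mathbb C$, put
$$U(\theta,\beta;x,s,t)=\theta_1\big[f(\beta x+\theta_2s+\theta_3t)-f(\beta x+\theta_2s-\theta_3t)\big],\qquad\theta^*=(1,i,i).$$

**Lemma 1** *There are points $(x_k,s_k,t_k)\in[-1,1]^3$, $k=1,\dots,4$, with the following property. The Jacobian $\mathcal J$ of the four functions $y_k(\theta,\beta)=g(U(\theta,\beta;x_k,s_k,t_k))$ at $(\theta^*,0)$ satisfies $\mathcal J^H\mathcal J=\operatorname{diag}(Q,\kappa)$, where $Q$ is a positive definite $3\times3$ matrix and $\kappa>0$.*

*Proof* Put $X=is$ and $Y=it$. Up to nonzero constant factors, the three $\theta$-derivatives of $U$ at $(\theta^*,0)$ are
$$f(X+Y)-f(X-Y),\quad X[f'(X+Y)-f'(X-Y)],\quad Y[f'(X+Y)+f'(X-Y)].$$
Suppose that a linear combination with coefficients $a_1,a_2,a_3$ vanishes. The coefficient of $Y$ gives $(a_1+a_3)f'(X)+a_2Xf''(X)=0$. Since $f'$ has at least two nonzero Taylor coefficients, $a_2=a_1+a_3=0$. The coefficient of $Y^3$ then gives $(a_1/3+a_3)f'''=0$. Thus all three coefficients vanish.

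These entire functions remain linearly independent after multiplication by $g'(U)\not\equiv0$ and restriction to $(s,t)\in[-1,1]^2$. The vectors $\partial_\theta g(U)$, which do not depend on $x$, therefore span $\mathbb C^3$. Also, $\partial_{\theta_2}g(U)=s\varphi(s,t)$ and $\partial_\beta g(U)=x\varphi(s,t)$ for a common function $\varphi$.

Choose $(s_3,t_3)$ with $s_3\varphi(s_3,t_3)\ne0$. Choose $(s_1,t_1)$ and $(s_2,t_2)$ so that the three corresponding vectors $\partial_\theta g(U)$ form a basis. Set $(s_4,t_4)=(s_3,t_3)$ and $(x_1,x_2,x_3,x_4)=(0,0,1,-1)$. The first three columns of $\mathcal J$ are independent, and the last is nonzero and orthogonal to them. □

Let $h=f'/f$, and let $\nu\ge1$ be an integer. Consider a triple $(z_*,\sigma,A)$ with $R=|z_*|\ge1$ and $0<\sigma\le1/2$. We call it *$\nu$-steep* if $M((1+\sigma)R)\le A^\nu$ and
$$|f(z)|\ge A,\qquad|h(z)-h(z_*)|\le\frac{1+|h(z_*)|}{100}\qquad\text{for }|z-z_*|\le\sigma R. \tag{11}$$
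Fix such a triple, and define
$$m=3\nu+20,\qquad\alpha=\gamma\sigma^m,\qquad\delta=\alpha/R,\qquad\varepsilon_0=\alpha^3/R. \tag{12}$$
Here $\gamma>0$ is a sufficiently small constant depending only on $f,g,\nu$. In Lemmas 2–5 we assume
$$A\ge\varepsilon_0^{-4},\qquad\text{that is,}\qquad A^{1/2}\ge R^2\alpha^{-6}. \tag{13}$$
Below, $C$, $c$ and the constants in $O(\cdot)$ depend only on $f$ and $g$. By decreasing $\gamma$, we can make $\alpha/\sigma$ and $1/A$ smaller than any fixed positive constant.

Take $p=4$ and $q=3$. The nine training samples are given, for $k=1,\dots,4$, by
$$\begin{aligned}
\mathbf z^k&=(\delta x_k,s_k,t_k,0),&d_k&=y_k(\theta^*,i\alpha),\\
\mathbf z^{k+4}&=(\delta x_k,s_k,-t_k,0),&d_{k+4}&=-d_k,\\
\mathbf z^9&=(z_*/(iR),0,0,1),&d_9&=0.
\end{aligned} \tag{14}$$
These data are $O(1)$. Write $E=E_1+E_2$, where $E_2=|g(u_9)|^2$.

For a parameter $\omega$ with $|\omega|\le1$, let $\mathbf v(\theta,\beta)$ be the weight vector with blocks
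$$\mathbf v_0=(\theta_1,-\theta_1,0),\quad\mathbf v_1=(\beta/\delta,\theta_2,\theta_3,0),\quad\mathbf v_2=(\beta/\delta,\theta_2,-\theta_3,0),\quad\mathbf v_3=(0,0,0,\omega).$$
At such a point, $u_k=-u_{k+4}=U(\theta,\beta;x_k,s_k,t_k)$ for $k\le4$, and $u_9=0$. In particular, $E(\mathbf v(\theta^*,i\alpha))=0$.

Suppose $\|\theta-\theta^*\|\le1$ and $|\beta|\le1$. Within distance $1$ of $\mathbf v(\theta,\beta)$, the output weights and all $\mathbf w_l\cdot\mathbf z^k$ with $k\le8$ are $O(1)$. So $\nabla E_1$ and its first two derivatives are bounded there by some $L_0=L_0(f,g)$. Put
$$\eta_0=\min\{1,\ 1/(4L_0),\ 1/\|Q\|,\ 1/(2\kappa)\}.$$
For $\eta\le\eta_0$, let $\lambda=1-\eta\delta^2\kappa$. Let $n_1$ be the least integer with $\lambda^{n_1}\le\sigma/4$, and let $n_2=mn_1$.

**Lemma 2** *Let $\eta\le\eta_0$. The orbit of $\mathbf v^0=\mathbf v(\theta^*,0)$ is bounded and has the form $\mathbf v^n=\mathbf v(\theta^n,\beta_n)$. The pairs $(\theta^n,\beta_n)$ do not depend on $\omega$, and $\theta^n=\theta^*+O(\alpha^2)$. The numbers $Z_n=\mathbf v_1^n\cdot\mathbf z^9=\mathbf v_2^n\cdot\mathbf z^9$ satisfy*
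$$|Z_n|\le(1+\sigma/4)R\quad(n\ge0),\qquad|Z_n-z_*|\le\sigma R/2\quad(n\ge n_1). \tag{15}$$
*Moreover,*
$$\|\nabla E(\mathbf v^n)\|\ge4\varepsilon_0\quad(n\le n_2),\qquad1/\eta\le n_1\le A^{1/2}/\eta. \tag{16}$$

*Proof* Let $F=\sum_{k=1}^4|y_k-d_k|^2$. Denote its derivatives with respect to $\bar\theta_1,\bar\theta_2,\bar\theta_3,\bar\beta$ by $F_1,\dots,F_4$. Since $g$ is odd, $G_{k+4}=-G_k$ and $G_9=0$ at $\mathbf v(\theta,\beta)$. Substitution in (2) gives
$$\nabla E=\big((F_1,-F_1,0),\ (\delta F_4,F_2,F_3,0),\ (\delta F_4,F_2,-F_3,0),\ \mathbf 0\big). \tag{17}$$
Thus $T$ preserves the form of $\mathbf v$, and acts by
$$\theta\mapsto\theta-\eta(F_1,F_2,F_3),\qquad\beta\mapsto\beta-\eta\delta^2F_4.$$

In the region $\|\theta-\theta^*\|\le\alpha$, $|\beta|\le2\alpha$, Lemma 1 and Taylor's formula give
$$(F_1,F_2,F_3)=Q(\theta-\theta^*)+O(\alpha^2),\qquad F_4=\kappa(\beta-i\alpha)+O(\alpha^2).$$
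While the orbit stays in this region, summing the errors as geometric series yields
$$\theta^n=\theta^*+O(\alpha^2),\qquad\beta_n=i\alpha(1-\lambda^n)+O(\alpha^2),$$
uniformly in $n$, $\eta$ and $\delta$. For small $\alpha$, these estimates keep the orbit in the region by induction. Hence $Z_n=z_*(1-\lambda^n+O(\alpha))$, which proves (15).

Since $\lambda\ge1/2$, we have $\lambda^{n_1}\ge\sigma/8$. For $n\le n_2$, it follows that $\lambda^n\ge\alpha/(8^m\gamma)$. Therefore
$$\|\nabla E(\mathbf v^n)\|\ge\delta|F_4|\ge\delta\alpha(\kappa\lambda^n-C\alpha)\ge4\delta\alpha^2=4\varepsilon_0.$$
Finally,
$$\frac1{2\kappa\eta\delta^2}\le n_1\le1+\frac{\log(4/\sigma)}{\kappa\eta\delta^2}.$$
Together with (12) and (13), this gives the bounds on $n_1$. □

**Lemma 3** *Let $A^{-1/2}\le\eta\le\eta_0$, and put $r_1=A^{-6n_1-3\nu-13}$. For a suitable $\omega$, every point within distance $r_1$ of $\mathbf v^{n_1}$ is the iterate $\mathbf w^{n_1}$ of an orbit satisfying*
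$$\|\mathbf w^0\|\le4,\qquad E(\mathbf w^0)\le C\alpha^2,\qquad\|\nabla E(\mathbf w^n)\|\ge3\varepsilon_0\quad(n\le n_1). \tag{18}$$

*Proof* Identify the weight space with $\mathbb R^{30}$. Since $u_9(\mathbf v^n)=0$ and $g'(0)=1$,
$$DT(\mathbf v^n)=I-\eta H_n-\eta V_nV_n^T.$$
Here $H_n=D\nabla E_1(\mathbf v^n)$ is symmetric and independent of $\omega$, with $\|\eta H_n\|\le1/4$. The $30\times2$ matrix $V_n$ represents the map $\zeta\mapsto\zeta\,\overline{u_9'(\mathbf v^n)}$ on $\mathbb C$.

We first choose $\omega$ to keep these derivatives away from singularity. The vector $u_9'(\mathbf v^n)$ depends on $\omega$ only through its $w_{03}$-entry, which is $f(\omega)$. By the open mapping theorem, there is $\mu=\mu(f)>0$ such that, for each $\tau\in[0,1]$, we can arrange $f(\omega)=f(0)+i\mu\tau$ with $|\omega|<1$. Then
$$\det DT(\mathbf v^n)=\det(I-\eta H_n)\,\det\big(I_2-\eta V_n^T(I-\eta H_n)^{-1}V_n\big)$$
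is a polynomial of degree four in $\tau$. Its leading coefficient is at least $(3/4)^{30}(4\mu^2\eta/5)^2$.

The polynomials with $0\le n<n_1$ have at most $4n_1$ complex roots altogether. Choose $\tau\in[0,1]$ at distance at least $1/(10n_1)$ from all of them. Since $n_1\le A$ by (16),
$$|\det DT(\mathbf v^n)|\ge c\eta^2n_1^{-4}\ge cA^{-5}\qquad(n<n_1).$$

By Weyl's inequality, the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. Hence $28$ eigenvalues of $DT(\mathbf v^n)$ lie in $[3/4,5/4]$, and the other two lie within $1/4$ of $1-\eta\|u_9'(\mathbf v^n)\|^2$. If one of those two has modulus below $1/2$, the other has modulus below $1$. The determinant bound therefore gives
$$\|DT(\mathbf v^n)^{-1}\|\le CA^5\le A^6/2\qquad(n<n_1). \tag{19}$$

Next consider the ball of radius $A^{-\nu-2}$ about $\mathbf v^n$. There, (15) gives $|\mathbf w_l\cdot\mathbf z^9|\le(1+\sigma/2)R$ for $l=1,2$, while $|\mathbf w_3\cdot\mathbf z^9|\le2$. By Cauchy's estimate, $f$ and its first three derivatives at these arguments are at most $C\sigma^{-3}A^\nu\le A^{\nu+1}$ in modulus. The first three derivatives of $u_9$ are thus bounded by $A^{\nu+2}$, and so $|u_9|\le1$. It follows that $\nabla E$ and $DT$ have Lipschitz constant at most $A^{3\nu+7}$ on this ball.

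Put $r_0=A^{-3\nu-13}$. Within distance $r_0$ of $\mathbf v^n$, both $\nabla E$ and $DT$ differ from their values at $\mathbf v^n$ by at most $A^{-6}$. Let $n<n_1$, $r\le r_0$ and $\|\mathbf w'-\mathbf v^{n+1}\|\le A^{-6}r$. By (19), the map
$$\mathbf w\mapsto\mathbf w-DT(\mathbf v^n)^{-1}(T(\mathbf w)-\mathbf w') \tag{20}$$
has Lipschitz constant at most $1/2$ on the closed ball of radius $r$ about $\mathbf v^n$. It moves the centre by at most $r/2$. It therefore has a fixed point in this ball, and that point is a preimage of $\mathbf w'$ under $T$.

Applying this $n_1$ times produces the required orbit, with $\|\mathbf w^n-\mathbf v^n\|\le r_0$ for $n\le n_1$. Now (18) follows from (16) and the bounds $A^{-6}\le\varepsilon_0$, $r_0\le\alpha^2$, $\|\mathbf v^0\|\le\sqrt7$ and $E(\mathbf v^0)=O(\alpha^2)$. □

Keep this $\omega$, and define
$$\mathbf J=\big((1,1,0),\ h(z_*)\mathbf z^9,\ -h(z_*)\mathbf z^9,\ \mathbf 0\big),\qquad\mathbf e=\overline{\mathbf J}/\|\mathbf J\|,\qquad S_n=|f(Z_n)|\,\|\mathbf J\|.$$
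Since $\|\mathbf J\|^2=2+4|h(z_*)|^2$, we have $\|\mathbf J\|\ge1+|h(z_*)|$. In particular, $S_n\ge A$ for $n\ge n_1$.

Let $\mathcal C$ be the cone of vectors $\boldsymbol\xi$ with $|\mathbf J\cdot\boldsymbol\xi|\ge\|\mathbf J\|\|\boldsymbol\xi\|/2$. Choose $c_g\in(0,1]$ so that both $|g(u)|$ and $|g(u)g'(u)|$ are at least $0.9|u|$ for $|u|\le2c_g$.

**Lemma 4** *Let $A^{-1/2}\le\eta\le\eta_0$ and $n_1\le n\le n_2$. Let $\mathbf w=\mathbf v^n+\boldsymbol\xi$, where $\boldsymbol\xi\in\mathcal C$ and $S_n\|\boldsymbol\xi\|\le c_g$. Then $\boldsymbol\xi^+=T(\mathbf w)-\mathbf v^{n+1}$ has the form*
$$\boldsymbol\xi^+=\chi(\mathbf e+\mathbf r),\qquad\chi=-\eta G_9(\mathbf w)\overline{f(Z_n)}\,\|\mathbf J\|,\qquad\|\mathbf r\|\le0.04. \tag{21}$$
*Furthermore, $\boldsymbol\xi^+\in\mathcal C$ and*
$$\|\boldsymbol\xi^+\|\ge\tfrac13\eta S_n^2\|\boldsymbol\xi\|\ge A\|\boldsymbol\xi\|,\qquad E(\mathbf w)\ge(0.4S_n\|\boldsymbol\xi\|)^2,\qquad\|\nabla E(\mathbf w)\|\ge2\varepsilon_0. \tag{22}$$

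*Proof* We claim that, on the segment from $\mathbf v^n$ to $\mathbf w$,
$$\|u_9'-f(Z_n)\mathbf J\|\le0.03S_n. \tag{23}$$
At a point of this segment, let $Z$ be the argument of hidden node $l\in\{1,2\}$ on the ninth sample. Then $|Z-Z_n|\le\sqrt2/(A\|\mathbf J\|)$, so $Z$ lies in the disc of (11). On that disc $|h|\le2\|\mathbf J\|$. Integrating $h$ gives $f(Z)=f(Z_n)(1+O(1/A))$.

The entries of $u_9'$ belonging to this node are $f(Z)$ and $w_{0l}f(Z)h(Z)\mathbf z^9$, where $w_{01}=1+O(\alpha)$ and $w_{02}=-1+O(\alpha)$. By (11), replacing $h(Z)$ by $h(z_*)$ for both nodes causes an error of at most $(0.02+O(\alpha))S_n$. The other errors for these nodes are $O(\alpha)S_n$. The entries for node 3 are $O(1)=O(S_n/A)$. This proves (23).

Integration of (23) along the segment gives
$$0.47S_n\|\boldsymbol\xi\|\le|u_9(\mathbf w)|\le1.03S_n\|\boldsymbol\xi\|.$$
So $|g(u_9)|$ and $|G_9|$ are at least $0.4S_n\|\boldsymbol\xi\|$. This proves the bound on $E$, and shows that
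$$|\chi|\ge0.4\eta S_n^2\|\boldsymbol\xi\|\ge0.4A^{3/2}\|\boldsymbol\xi\|.$$
By (23), $-\eta\nabla E_2(\mathbf w)=\chi(\mathbf e+\mathbf r')$ with $\|\mathbf r'\|\le0.03$. The rest of $\boldsymbol\xi^+$ is $\boldsymbol\xi-\eta(\nabla E_1(\mathbf w)-\nabla E_1(\mathbf v^n))$, whose norm is at most $2\|\boldsymbol\xi\|\le0.01|\chi|$. This gives (21), and hence the cone property and the expansion bound.

By (17), $\mathbf J\cdot\nabla E(\mathbf v^n)=0$. Thus $\nabla E(\mathbf v^n)$ is orthogonal to the complex line spanned by $\mathbf e$, and
$$\|\nabla E(\mathbf v^n)+\nabla E_2(\mathbf w)\|\ge0.97\|\nabla E(\mathbf v^n)\|.$$
The vector on the left differs from $\nabla E(\mathbf w)$ by at most $L_0\|\boldsymbol\xi\|\le L_0/A\le\varepsilon_0$. The gradient bound now follows from (16). □

**Lemma 5** *There is $B_0=B_0(f,g)$ such that every $\nu$-steep triple satisfying (13) gives*
$$N_B^{\rm s}(\varepsilon)\ge A^{1/2}\qquad(B\ge B_0,\ 0<\varepsilon\le\varepsilon_0).$$

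*Proof* First let $A^{-1/2}\le\eta\le\eta_0$. For $0\le t\le r_1$ and $n\ge n_1$, put
$$\boldsymbol\xi^n(t)=T^{\,n-n_1}(\mathbf v^{n_1}+t\mathbf e)-\mathbf v^n,\qquad\psi(t)=\max_{n_1\le n\le n_2}S_n\|\boldsymbol\xi^n(t)\|. \tag{24}$$
The function $\psi$ is continuous, and $\psi(0)=0$. If $\psi(r_1)\le c_g$, repeated use of Lemma 4 gives
$$\|\boldsymbol\xi^{n_2}(r_1)\|\ge A^{(m-1)n_1}r_1=A^{(3\nu+13)(n_1-1)}\ge1.$$
Then $\psi(r_1)\ge A$, a contradiction. Hence there is a least $t_*\in(0,r_1)$ with $\psi(t_*)=c_g$. Let $n_*$ attain the maximum in (24) at $t_*$.

For every $t\le t_*$, Lemmas 3 and 4 provide an orbit through $\mathbf v^{n_1}+t\mathbf e$ that satisfies (18) and has $n_\varepsilon>n_2$. For $t=t_*$,
$$E(\mathbf w^{n_*})\ge0.16c_g^2>C\alpha^2\ge E(\mathbf w^0).$$
So $\eta$ is not safe.

Next let $\eta>\eta_0$. Fix $z_0$, depending only on $f$ and $g$, with $\eta_0|f(z_0)|^2>2$. Take $p=q=K=1$, input $1$, initial weights $(0,z_0)$, and a target $d$ with $|d|=1$. The initial error is $1$, and the initial gradient norm is $|f(z_0)|>1$. After one step the output is $g(\eta|f(z_0)|^2d)$. Since $g'(0)=1$, Cauchy's estimate shows that its modulus exceeds $2$ for some such $d$. The error then exceeds $1$, so $\eta$ is not safe.

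All these problems have size bounded in terms of $f$ and $g$. Every safe rate is therefore below $A^{-1/2}$. For such a rate, the orbit of Lemma 2 has $n_\varepsilon>n_1\ge1/\eta>A^{1/2}$. □

It remains to find steep triples. The next argument begins with a form of Borel's growth lemma (see Hayman 1964).

**Proof of (8)** Put $\ell(r)=\log M(r)$. There are arbitrarily large $R$ with
$$\ell(R+\ell(R)^{-2})\le\ell(R)+1.$$
Otherwise, starting from a large $R_0$, the sequence $R_{j+1}=R_j+\ell(R_j)^{-2}$ would satisfy $\ell(R_j)\ge j+1$. It would then be bounded while $\ell(R_j)\to\infty$, which is impossible.

For such an $R$, put $\varrho=\ell(R)^{-2}$, and choose $z_*$ with $|z_*|=R$ and $|f(z_*)|=M(R)$. On $|z-z_*|\le\varrho$ we have $|f|\le eM(R)$. On the concentric disc of half that radius, Cauchy's estimate gives $|f'|\le CM(R)/\varrho$ and $|f''|\le CM(R)/\varrho^2$.

For large $R$, it follows that $|f|\ge M(R)/2$ and $|h'|\le C\varrho^{-2}$ on $|z-z_*|\le\varrho^3$. In particular, $|h-h(z_*)|\le C\varrho$ there. Thus $(z_*,\varrho^3/R,M(R)/2)$ is $2$-steep.

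Since $f$ is not a polynomial, $\ell(R)/\log R\to\infty$. By (12), along these radii we have $\varepsilon_0\to0$ and
$$\log(1/\varepsilon_0)=O(\log R+\log\ell(R))=o(\log A).$$
So (13) eventually holds, and Lemma 5 gives (8). □

**Proof of (9)** The upper bound follows from (6). For the lower bound, fix a ray from $0$ in $\Sigma$. Choose $\sigma_0\le1/4$ so that the disc of radius $2\sigma_0|z'|$ about each point $z'$ of the ray lies in $\Sigma$. For large $|z'|$, the function $\log|f|$ is harmonic on this disc and lies between $c|z'|^\rho$ and $C|z'|^\rho$. The interior derivative estimate for harmonic functions gives
$$|h'(z)|\le C|z'|^{\rho-2}\qquad(|z-z'|\le\sigma_0|z'|). \tag{25}$$

Fix $\Lambda>1$ with $c_1\Lambda^\rho\ge c_2+1$. For large $r$, the function $\log|f|$ increases by at least $r^\rho$ along the ray between radii $r$ and $\Lambda r$. So some $z_*$ on the ray, with $r\le R=|z_*|\le\Lambda r$, satisfies $|h(z_*)|\ge cR^{\rho-1}$.

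By (25), condition (11) holds with $A=\exp(cR^\rho)$ and a small $\sigma$ independent of $r$. By (A3), the triple is $\nu$-steep for some $\nu$ independent of $r$. Thus $\alpha$ is also independent of $r$.

Given a small $\varepsilon$, take $r=\alpha^3/(\Lambda\varepsilon)$. Then $\varepsilon\le\varepsilon_0$ and (13) holds. Lemma 5 proves the lower bound. □

## Example: the sine network

Let $f=g=\sin$. We show that the unstable orbits can be chosen so that they never recover.

On $|z-iR|\le R/100$, we have $|\sin z|\ge\sinh(0.99R)$, and $\cot z\to-i$ uniformly as $R\to\infty$. Also, $M(r)\le e^r$. Hence $(iR,1/100,e^{R/2})$ is $3$-steep for large $R$, and $\alpha$ is an absolute constant. Take $R=\alpha^3/\varepsilon$, so that $\varepsilon_0=\varepsilon$ and (13) holds for small $\varepsilon$. We use the training set (14). Its inputs are real, its targets are imaginary, and $\mathbf z^9=(1,0,0,1)$.

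Let $W$ be the real subspace on which $w_{0l}=a_l\in\mathbb R$ and $\mathbf w_l=i\mathbf b_l$ with $\mathbf b_l\in\mathbb R^4$, for $l=1,2,3$. On $W$ we have $u_k=iU_k$ and $G_k=i\Gamma_k$, where
$$U_k=\sum_la_l\sinh(\mathbf b_l\cdot\mathbf z^k),\qquad\Gamma_k=(\sinh U_k-d_k/i)\cosh U_k.$$
The map $T$ preserves $W$ and acts on it by
$$a_l^+=a_l-\eta\sum_k\Gamma_k\sinh(\mathbf b_l\cdot\mathbf z^k),\qquad\mathbf b_l^+=\mathbf b_l-\eta a_l\sum_k\Gamma_k\cosh(\mathbf b_l\cdot\mathbf z^k)\,\mathbf z^k. \tag{26}$$
Write $P=|\mathbf b_1\cdot\mathbf z^9|$ and $a=|a_1|$. Let $\Omega\subset W$ be defined by
$$\begin{gathered}
P>\max\{P_0,\log(1/\eta)\},\qquad a>1,\qquad|a_2|,|a_3|<2a,\\
|\mathbf b_l\cdot\mathbf z^k|<P/2\quad\text{for all }(l,k)\ne(1,9).
\end{gathered}$$

**Lemma 6** *If $P_0$ is a sufficiently large absolute constant, then for every $\eta>0$ we have $T(\Omega)\subset\Omega$ and $\|\nabla E\|>1$ on $\Omega$. The error tends to infinity along every orbit in $\Omega$.*

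*Proof* On $\Omega$,
$$|U_9|\ge a\sinh P-4a\sinh(P/2)\ge ae^P/3,\qquad|U_k|\le3ae^{P/2}\quad(k\le8).$$
For large $P_0$, this gives $|\Gamma_9|\ge\exp(ae^P/2)\ge|\Gamma_k|$ for $k\le8$. Since $\eta>e^{-P}$, the number $\Gamma=\eta|\Gamma_9|$ is at least $aP$. Thus (26) yields
$$|a_1^+|=\Gamma e^P\big(\tfrac12+O(e^{-P/2})\big),\qquad|\mathbf b_1^+\cdot\mathbf z^k|=a\Gamma e^P\big(\tfrac12|\mathbf z^9\cdot\mathbf z^k|+O(e^{-P/2})\big).$$
For $l=2,3$, it yields $a_l^+=O(\Gamma e^{P/2})$ and $\mathbf b_l^+\cdot\mathbf z^k=O(a\Gamma e^{P/2})$.

We have $\mathbf z^9\cdot\mathbf z^9=2$, whereas $|\mathbf z^9\cdot\mathbf z^k|\le\delta\le1/2$ for $k\le8$. So the new point lies in $\Omega$ and has $P^+\ge2P$. Finally, $\|\nabla E\|\ge|a_1^+-a_1|/\eta\ge|\Gamma_9|e^P/3>1$, and $E\ge\sinh^2(e^P/3)$. □

By symmetry, the lemma also holds with hidden nodes 1 and 2 exchanged.

**Proof of Theorem 2** Put $c=\alpha^3/4$, so that $e^{-c/\varepsilon}=A^{-1/2}$. The vector $\mathbf v(\theta^*,i\alpha)$ fits the data exactly, and Lemma 2 proves (a).

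For (b), first let $\eta>\eta_0$. Start at $a_1=2$ and $\mathbf b_1=(0,0,0,P_0+1+\log(1/\eta_0))$, with all other weights zero. This point lies in $\Omega$, and its norm is an absolute constant. Lemma 6 applies.

Now let $A^{-1/2}\le\eta\le\eta_0$. In Lemma 3, take $\mu=1$ and $\omega=i\operatorname{arsinh}\tau$. Then $\mathbf v^n\in W$, and the map (20) preserves $W$ whenever $\mathbf w'\in W$. Also,
$$\overline{\mathbf J}=\big((1,1,0),\ i\coth(R)\,\mathbf z^9,\ -i\coth(R)\,\mathbf z^9,\ \mathbf 0\big)\in W,$$
and $\|\mathbf J\|\to\sqrt6$ as $R\to\infty$. Hence the orbits through $\mathbf v^{n_1}+t\mathbf e$ constructed in Lemma 5 lie in $W$.

Use $t_*$ and $n_*$ from that proof. By (22), for large $R$,
$$\|\boldsymbol\xi^{n_*+1}(t_*)\|\ge\eta S_{n_*}c_g/3\ge e^{R/4}c_g/3>R\|\mathbf J\|/2.$$
By continuity, some $t\in(0,t_*)$ has $\|\boldsymbol\xi^{n_*+1}(t)\|=R\|\mathbf J\|/2$. The corresponding orbit has $\|\mathbf w^0\|\le4$, and its gradient norm exceeds $\varepsilon$ through step $n_*$.

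Since $\psi(t)\le c_g$, formula (21) applies at step $n_*$. The number $\chi$ is real, because $G_9$ and $\sin Z_{n_*}$ are imaginary. Consequently,
$$\mathbf w^{n_*+1}=\mathbf v^{n_*+1}\pm\frac R2\,\overline{\mathbf J}+\mathbf s,\qquad\|\mathbf s\|\le\frac{0.08}{0.96}\cdot\frac{R\|\mathbf J\|}2\le0.11R.$$

Consider the plus sign. Recall that $|Z_{n_*+1}-iR|\le R/200$, $\|\mathbf z^9\|=\sqrt2$, $\|\mathbf z^k\|\le\sqrt3$ and $\delta R=\alpha$. For large $R$ we obtain
$$a_1,a_2\in[0.38R,0.62R],\qquad|a_3|\le0.11R,\qquad\mathbf b_1\cdot\mathbf z^9\ge1.8R,$$
and $|\mathbf b_l\cdot\mathbf z^k|\le0.2R$ for all $(l,k)\ne(1,9)$. Since $\log(1/\eta)\le R/4$, the iterate $\mathbf w^{n_*+1}$ lies in $\Omega$.

With the minus sign, $a_1,a_2\in[-0.62R,-0.38R]$, and the other estimates hold with nodes 1 and 2 exchanged. In either case Lemma 6 proves (b).

Parts (a) and (b) give $N_B(\varepsilon)\ge e^{c/\varepsilon}$. Together with (6) and $M(r)\le e^r$, this proves (10). □

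## Conclusion

The growth forced by Liouville's theorem limits the speed of FCBPA itself. For sine activations, the worst-case complexity with a constant learning rate is $\exp(\Theta(1/\varepsilon))$, so the weak convergence theorem of Zhang et al. (2014) cannot be strengthened to a polynomial bound that is uniform over problems of bounded size. With safe learning rates and an output activation as in (A1) and (A2), such a bound fails for every transcendental entire hidden activation.

These are worst-case results. The hard training sets depend on $\varepsilon$, and the hard initial weights depend on $\eta$. We have not estimated the probability of failure under random initialization, and the lower bounds do not cover rates that are adaptive or tuned to an individual run. Whether the safety requirement can be removed for general $f$ remains open.

## References

Hayman WK (1964) Meromorphic functions. Clarendon Press, Oxford

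Hirose A (2012) Complex-valued neural networks. Springer, Berlin

Kim T, Adali T (2003) Approximation by fully complex multilayer perceptrons. Neural Comput 15:1641–1666

Li H, Adali T (2008) Complex-valued adaptive signal processing using nonlinear functions. EURASIP J Adv Signal Process 2008

Li H, Qian J, Tian Y, Rakhlin A, Jadbabaie A (2023) Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264

Neishtadt AI (1987) Persistence of stability loss for dynamical bifurcations I. Differ Equ 23:1385–1391

Patel V, Berahas AS (2022) Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418

Wu JH, Zhang SQ, Jiang Y, Zhou ZH (2023) Complex-valued neurons can learn more but slower than real-valued neurons via gradient descent. Adv Neural Inf Process Syst 36

Xu D, Dong J, Zhang H (2017) Deterministic convergence of Wirtinger-gradient methods for complex-valued neural networks. Neural Process Lett. doi:10.1007/s11063-016-9535-9

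Xu D, Zhang H, Mandic DP (2015) Convergence analysis of an augmented algorithm for fully complex-valued neural networks. Neural Netw 69:44–50

Zhang H, Liu X, Xu D, Zhang Y (2014) Convergence analysis of fully complex backpropagation algorithm based on Wirtinger calculus. Cogn Neurodyn 8:261–266

Zhang J, He T, Sra S, Jadbabaie A (2020) Why gradient clipping accelerates training: a theoretical justification for adaptivity. International Conference on Learning Representations. arXiv:1905.11881

Zhang J, Hong M (2020) First-order algorithms without Lipschitz gradient: a sequential local optimization approach. arXiv:2010.03194
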